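# Bandit Convex Optimization on an Unknown Feasible Region: $\tilde O(d^{3/2}\sqrt T)$ Regret from $\tilde O(d^3)$ Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial bandit convex optimization with bounded losses, in dimension $d$ and over $T$ rounds. The player is told only a ball inside the convex feasible region and a concentric ball containing it. Recent algorithms attain regret $\tilde O(d^{3/2}\sqrt T)$, the best known rate, but they consult the region in every round. We attain this rate with **$\tilde O(d^3)$ membership queries in the entire game**. Here $\tilde O$ hides powers of the logarithms of $d$, $T$, the ratio of the two radii, and the inverse failure probability. With high probability, all actions are feasible and the regret bound holds against an adaptive adversary. The algorithm runs in polynomial time and needs no smoothness or strong convexity.

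Consequently, a player who has no oracle, and only learns whether each action was feasible, also achieves $\tilde O(d^{3/2}\sqrt T)$ regret at every horizon. With high probability this player takes $\tilde O(d^3)$ infeasible actions, each charged the maximum loss. We also show that $\Omega(d^2)$ queries are necessary for thin regions and long horizons.

## 1 Introduction

In bandit convex optimization (BCO), a player repeatedly selects an action $a_t$ from a convex region $\mathcal K\subseteq\mathbb R^d$. It observes only the value at $a_t$ of a convex loss $f_t$ chosen by an adversary. The regret compares the player's total loss with that of the best fixed action.

Ito [2020] raised the question of how much the player must know about $\mathcal K$. For strongly convex and smooth losses, he showed that a membership oracle can replace a self-concordant barrier. His regret bound is $\tilde O(d^{3/2}\sqrt T)$, and it improves to $\tilde O(d\sqrt T)$ when the optimum is interior. The rate $\tilde O(d^{3/2}\sqrt T)$ has since been reached for all bounded convex losses [Bakhtiari et al., 2026; He and Zhang, 2026].

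These algorithms examine $\mathcal K$ in every round. That is prohibitive when feasibility can be tested only by trying an action, as when an experiment fails outside an unknown range of settings. A query then consumes a round, so $T$ queries give no regret guarantee. Learning $\mathcal K$ in advance does not help, because approximating a convex body accurately takes exponentially many queries.

We show that the number of queries can be polylogarithmic in $T$, at the same regret rate. Our contribution has three parts.

1. We give an algorithm with regret $\tilde O(d^{3/2}\sqrt T)$ that makes $\tilde O(d^3)$ membership queries in total (Theorem 1).
2. Since $\min\{T,d^3\}\le d^{3/2}\sqrt T$, the queries can be paid for with rounds. An unknown region with one-bit feasibility feedback therefore admits the same rate, for all $d$ and $T$ (Corollary 1).
3. For thin regions and long horizons, $\Omega(d^2)$ queries are necessary (Theorem 2).

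The upper bounds assume known inner and outer balls. Their regret and feasibility guarantees hold with high probability.

**Table 1: Regret and access to the feasible region.**

| Reference | Losses | Regret | Access to $\mathcal K$ |
|---|---|---|---|
| Ito [2020] | strongly convex, smooth | $\tilde O(d^{3/2}\sqrt T)$; $\tilde O(d\sqrt T)$ for an interior optimum | sampling by membership queries in every round |
| Bakhtiari et al. [2026] | convex | $\tilde O(d^{3/2}\sqrt T)$ | gauge and two convex programs per round |
| He and Zhang [2026] | convex | $\tilde O(d^{3/2}\sqrt T)$ | preprocessing, then up to two gauge evaluations per round |
| **Theorem 1** | convex | $\tilde O(d^{3/2}\sqrt T)$ | $\tilde O(d^3)$ membership queries in total |
| **Corollary 1** | convex | $\tilde O(d^{3/2}\sqrt T)$ | no oracle; feasibility bit of each action |

The algorithm explores with a Gaussian distribution and occasionally tests whether this distribution fits inside $\mathcal K$. It is designed so that *every test reduces the regret bound*.

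If a test fails, we construct a convex function that vanishes on the comparators and has positive mean under the Gaussian. One further query provides bandit feedback for it. The player processes this feedback without actually suffering the loss, and so gains.

If a test succeeds, no new test is needed until the Gaussian has changed appreciably. Meanwhile the player moves its sampling center four times as fast as the Newton update prescribes. This overshoot turns movement into a gain.

After $\tilde O(d^3)$ tests the regret is negative, by enough to pay for a restart with half the learning rate. This can happen only $O(\log T)$ times.

## 2 Related Work

**Bandit convex optimization.** Flaxman et al. [2005] obtained sublinear regret from one-point gradient estimates. Focus regions and restarts at negative regret appear in Hazan and Li [2016] and Bubeck et al. [2017]. Newton methods with Gaussian exploration were developed by Lattimore and György [2023] and Fokkema et al. [2024].

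The closest work is Bakhtiari et al. [2026], from which we take three ideas:

- quadratic models of the Gaussian smoothing;
- a tangent inequality for these models, of which Lemma 1 is a variant;
- reserving half of the curvature to justify restarts.

The test, the virtual losses, the overshoot and the resulting query bound are what we add.

Rajaraman and Han [2026] proved a regret lower bound of $\Omega(d^{4/3}\sqrt T)$ for $T\ge d^{10/3}$. He and Zhang [2026] report a lower bound of $\Omega(d^{3/2}\sqrt T/\log d)$ on high-probability regret, for large $d$ and $T\ge d^{10}$, due to mt0-svg [2026]. We use neither result.

**Oracle complexity.** Mhammedi [2022] used gauges to run full-information online learning from a membership oracle, with queries in every round. With a linear optimization oracle, Garber and Kretzu [2020] obtained $O(T^{3/4})$ bandit regret from $O(T)$ calls. For linear bandits, Ito et al. [2019] used $\tilde O(T)$ calls in the adversarial case and $\mathrm{poly}(d,\log T)$ calls in the stochastic case. The lower bounds of Aggarwal [2026] and Weibel et al. [2026] concern dimension-free guarantees, so they do not conflict with our results. For comparison, Lee et al. [2018] solve a single offline convex problem with $\tilde O(d^2)$ membership queries.

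**Unknown constraints.** Work on long-term and safe constraints usually assumes that values of a constraint function are observed [Mahdavi et al., 2012; Hutchinson and Alizadeh, 2024]. We observe one bit, as with the hidden constraints of simulation-based optimization [Le Digabel and Wild, 2024].

Two further ideas have precedents. Ito [2020, Section 6] suggested accepting a small probability of infeasibility in exchange for wider exploration. The identity behind our overshoot is the one by which a trader profits from a trending price in game-theoretic probability [Vovk, 2008].

## 3 Problem Setting and Assumption

Let $\mathbb B$ be the Euclidean unit ball. The region $\mathcal K$ is fixed, compact and convex. After translation and scaling,
$$r\mathbb B\subseteq\mathcal K\subseteq\mathbb B. \tag{1}$$
The player knows $d$, $T$, $r$ and a failure probability $\delta\in(0,1/2]$.

In round $t$ the adversary chooses a convex function $f_t:\mathcal K\to[-1,1]$. It may use the whole past, including the player's past random choices. The player then draws $a_t$ and observes $y_t\in[-1,1]$. If $a_t\in\mathcal K$, the conditional mean of $y_t$ given the past, $f_t$ and $a_t$ is $f_t(a_t)$. Exact feedback is a special case.

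We set $f_t=1$ outside $\mathcal K$ and define
$$R_T=\sup_{x\in\mathcal K}\sum_{t=1}^T\bigl(f_t(a_t)-f_t(x)\bigr).$$

We consider two ways of accessing $\mathcal K$.

- In the **oracle model**, the player may ask between rounds whether a point belongs to $\mathcal K$.
- In the **hidden-region model**, there is no oracle. After each round the player is told whether $a_t\in\mathcal K$.

The answers are exact, and computation is in real arithmetic.

## 4 Algorithm

### 4.1 Preliminary

**Notation.** We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, $A\bullet B=\operatorname{tr}(AB)$, and $\|\cdot\|_F$ for the Frobenius norm. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$.

**Parameters.** Let $C_0$ be a sufficiently large universal constant, and put
$$\lambda=\log\frac{2dT}{r\delta},\qquad L=C_0\sqrt\lambda,\qquad \Lambda=e^{C_0\lambda},\qquad n=dL^3,\qquad \Gamma=\frac n{10^4},$$
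$$M=\lceil C_0^4d^3L^{10}\rceil,\qquad \beta=\frac1{C_0L\sqrt{dM}},\qquad \gamma=\frac\beta{20L},\qquad \eta_0=\frac1{2C_0L^2\sqrt{dT}}.$$
Then $M\gamma\ge n$ and $\beta\le (C_0^3d^2L^6)^{-1}$. Each of $d,T,1/r,n,M$ is at most $\Lambda^{1/10}$.

If $T<M$, the algorithm always plays $0$, and its regret is at most $2T\le2\sqrt{MT}$. From now on we assume $T\ge M$.

The letter $C$ denotes universal constants that do not depend on $C_0$. A quantity is *moderate* if it is at most $\Lambda^C$, and *negligible* if it is at most $\Lambda^Ce^{-L^2/C}$. A moderate multiple of a negligible quantity is negligible. Since $\log\Lambda=L^2/C_0$, a large $C_0$ makes each of the finitely many negligible bounds below smaller than $\delta/10$.

**Shrinking the region.** Let $\mathcal K'=(1-1/T)\mathcal K$, which contains $(r/2)\mathbb B$. By convexity, restricting the comparator to $\mathcal K'$ changes the regret by at most $2$.

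For $x\in\mathcal K'$ we have $x+(r/T)\mathbb B\subseteq\mathcal K$, so the subgradients of $f_t$ at $x$ have norm at most $2T/r$. Let $\bar f_t$ be the supremum of the tangent planes of $f_t$ at points of $\mathcal K'$. It is convex and $(2T/r)$-Lipschitz on $\mathbb R^d$, and equals $f_t$ on $\mathcal K'$. It is used only in the analysis.

**Gaussian smoothing.** The following lemma is proved in Section 8.1.

**Lemma 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $G$-Lipschitz. Put $g=\mathbf E[\varphi(\xi)\xi]$ and $H=\mathbf E[\varphi(\xi)(\xi\xi^\top-I)]$. Then $H\succeq0$, and for every $z\in\mathbb R^d$,*
$$\varphi(z)-\mathbf E\varphi(\xi)\ge g^\top z+\frac{|Hz|}L-2\operatorname{tr}H-8G(|z|+\sqrt d)e^{-L^2/4}.$$

### 4.2 Feasibility Test

The algorithm keeps a *state* $(\mu,A)$ with $A\succ0$. The state defines local coordinates
$$z(x)=A^{1/2}(x-\mu),\qquad x(z)=\mu+A^{-1/2}z.$$
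Call the state *regular* if $|\mu|\le n$ and $I/2500\preceq A\preceq\Lambda I$. For $\tau\ge1$, let
$$\mathcal D_\tau=\{z:x(z)\in\tau\mathcal K'\},\qquad p(\tau)=\operatorname{Prob}[\xi/2\in\mathcal D_\tau].$$
These sets increase with $\tau$, and one query decides membership in any of them.

The test draws $\lceil L^2\rceil$ independent copies of $\xi$. Let $\hat p$ be the empirical version of $p$ on this sample. The test returns the smallest $\tau$ in the grid $\{1+i/\Lambda:0\le i\le\lceil\Lambda^2\rceil\}$ with $\hat p(\tau)\ge0.87$. If there is none, it returns the largest grid point. By bisection, this takes $O(\lambda^2)$ queries.

Call the test *accurate* if $\sup_\tau|\hat p(\tau)-p(\tau)|\le0.02$. The function $p$ is the distribution function of the gauge of $\mathcal K'$ at $x(\xi/2)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990], the test is inaccurate with probability at most $2e^{-L^2/1250}$.

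**Proposition 1.** *Suppose that the state is regular and that an accurate test returns $\tau$. Let $\phi(z)=\inf\{a>0:z\in a\mathcal D_\tau\}$.*

*(a) The function $\phi$ is convex and $2$-Lipschitz, and $\operatorname{Prob}[\phi(\xi)>L]$ is negligible.*

*(b) If $\tau=1$ and $|m|\le1/4$, then $x(m+\xi/(2L))\in\mathcal K'$ except with negligible probability.*

*(c) If $\tau>1$, then $h=(\phi-1)_+$ vanishes on $\mathcal D_1$, and $\mathbf Eh(\xi)\ge1/20$.*

*Proof.* Regularity gives $|x(\xi/2)|\le n+25|\xi|$, so $p\ge0.99$ at the largest grid point. Hence some grid point qualifies, and $p(\tau)\ge0.85$.

(a) Suppose that a point of $\frac12\mathbb B$ lies outside $\mathcal D_\tau$. A separating hyperplane then gives $p(\tau)\le\operatorname{Prob}[\xi_1\le1]<0.85$, a contradiction. Thus $\frac12\mathbb B\subseteq\mathcal D_\tau$, and its gauge $\phi$ is convex and $2$-Lipschitz. The median of $\phi(\xi)$ is at most $2$, so Gaussian concentration gives $\operatorname{Prob}[\phi(\xi)>2+2a]\le e^{-a^2/2}$. Take $a=L/4$.

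(b) If $\phi(\xi)\le L$, then $\phi(m+\xi/(2L))\le2|m|+\frac12\le1$.

(c) The first assertion follows from $\mathcal D_1\subseteq\mathcal D_\tau$. Put $\tau'=\tau-1/\Lambda$, so that $p(\tau')\le0.89$. From $\tau\mathcal K'\subseteq\tau'\mathcal K'+\Lambda^{-1}\mathbb B$ and $A\preceq\Lambda I$, we get
$$\mathcal D_\tau\subseteq\mathcal D_{\tau'}+\Lambda^{-1/2}\mathbb B\subseteq\mathcal D_{\tau'}+\tfrac14\mathcal D_\tau.$$
Comparing support functions gives $\frac34\mathcal D_\tau\subseteq\mathcal D_{\tau'}$. So $\xi/2\notin\mathcal D_{\tau'}$ implies $\phi(\xi)>3/2$. This event has probability at least $0.11$. ∎

The choice of $\tau$ is what makes $h$ useful. However badly the Gaussian fits $\mathcal K$, the function $h$ has a constant Lipschitz bound and at least a constant mean.

### 4.3 Real and Virtual Steps

The run is divided into *phases*, each with its own learning rate $\eta\le\eta_0$. A phase is divided into *blocks*. A block begins with a test and keeps its state fixed.

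During a block, the algorithm accumulates a vector $\theta$ and a symmetric matrix $W$, both initially zero. Each step draws a fresh $\xi$ and produces a scalar $Y$ in one of two ways.

- A **real step** uses one round. Set $m=-4n\theta$, play $a_t=x(m+\xi/(2L))$, and put $Y=2L\eta y_t$.
- A **virtual step** uses one query and no round. Set $m=0$, draw $v$ uniformly from $[1,1+L]$, and put $Y=\beta\,\mathbf 1\{\xi/v\notin\mathcal D_\tau\}$.

In both cases, replace $Y$ by $0$ if $|\xi|>L\sqrt d$. Then add
$$\hat g=Y\xi,\qquad \hat U=\frac Y{2L}(\xi\xi^\top-I) \tag{2}$$
to $\theta$ and $W$, respectively.

### 4.4 Update and Restart

The algorithm also keeps a quadratic function $Q$, which decides when to restart. At the end of a block, it sets
$$A^+=A^{1/2}(I+W)A^{1/2},\qquad \mu^+=x\bigl(-n(I+W)^{-1}\theta\bigr),\qquad Q^+(x)=Q(x)+\frac{z(x)^\top Wz(x)}{2n}. \tag{3}$$

---

**Algorithm 1**

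For $p=0,1,\dots,\lceil\log_2T\rceil$, run the following phase.

1. Set $\eta=2^{-p}\eta_0$, $\mu=0$, $A=I$ and $Q(x)=|x|^2/(2n)$.
2. Start a block: run the test to obtain $\tau$, and set $\theta=0$, $W=0$.
3. If $\tau>1$, take one virtual step. Otherwise take real steps while $|\theta|\le1/(16n)$, $\|W\|_F\le1/8$, and rounds remain.
4. Apply (3). If no rounds remain, terminate.
5. If the phase has had $M$ blocks, or if $Q(\mu)>40\Gamma$, end the phase. Otherwise return to line 2.

If rounds remain after all phases, play $0$ in them.

---

Let $b_k=2L\eta$ if step $k$ is real, and $b_k=\beta$ if it is virtual. Then $|Y_k|\le b_k\le\beta$, and within any phase,
$$|\hat g_k|\le b_kL\sqrt d,\qquad \|\hat U_k\|_F\le b_kLd,\qquad \sum_kb_k^2\le\frac2{C_0^2dL^2}. \tag{4}$$
Every step has $|m|\le1/4$. By (4), every block ends with
$$|\theta|\le1/(8n),\qquad\|W\|_F\le1/4. \tag{5}$$
In particular, $A$ stays positive definite. The Hessian of $Q$ is always $A/n$.

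## 5 Regret Analysis

### 5.1 Main Results

Recall that $\lambda=\log(2dT/(r\delta))$. The upper bounds hold in the setting of Section 3, for every region satisfying (1).

**Theorem 1.** *In the oracle model, Algorithm 1 makes $O(d^3\lambda^8)$ membership queries and uses $O(d^2T)+\tilde O(d^6)$ arithmetic operations. With probability at least $1-\delta$, all its actions belong to $\mathcal K$ and*
$$R_T=O\bigl(d^{3/2}\lambda^{5/2}\sqrt T\bigr).$$

**Corollary 1.** *In the hidden-region model, there is a polynomial-time algorithm that, with probability at least $1-\delta$, takes $O(d^3\lambda^8)$ infeasible actions and has*
$$R_T=O\bigl(d^{3/2}\lambda^4\sqrt T\bigr).$$

**Corollary 2.** *The regret and feasibility guarantees of Theorem 1 can also be obtained from $\mathrm{poly}(d,\lambda)$ calls in total to a linear optimization oracle for $\mathcal K$.*

**Theorem 2.** *Let $T\ge d\ge4$ and $r\le d^{-5}$. Consider an algorithm in the oracle model that makes at most $q$ queries. Suppose that, for every region satisfying (1) and every adaptive adversary, with probability at least $1/2$ all its actions are feasible and $R_T\le T/d^{3/2}$. Then, even with exact feedback,*
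$$q\ge\frac{d^2}{32}\log_2\frac1r-2.$$

The regret requirement in Theorem 2 is weaker than the guarantee of Theorem 1 once $T$ exceeds a constant multiple of $d^6\lambda^5$.

### 5.2 Proof of Theorem 1

Call a block *good* if its state is regular and its test is accurate. This is determined before its first step. Let $\mathbf E_k$ denote expectation given everything before step $k$, including the loss function if the step is real. Put $\gamma_k=\gamma$ for a virtual step and $\gamma_k=0$ for a real one.

We first show that both kinds of step obey the same inequality.

**Lemma 2.** *For each step $k$ of a good block, there are $g_k$ and $U_k\succeq0$, determined before the step, such that $|\mathbf E_k\hat g_k-g_k|$ and $\|\mathbf E_k\hat U_k-U_k\|_F$ are negligible. For all $x\in\mathcal K'$ and $z=z(x)$, up to a negligible additive error,*
$$g_k^\top(z-m_k)+2|U_kz|-5L\operatorname{tr}U_k+\gamma_k\le\begin{cases}\eta\bigl(f_t(x)-\mathbf E_kf_t(a_t)\bigr)&\text{if the step is real},\\0&\text{if it is virtual}.\end{cases} \tag{6}$$

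*Proof.* For a real step, put $F(z)=\eta\bar f_t(x(z))$ and $s=1/(2L)$. For a virtual step, put $F=\beta h/L$ and $s=1$. Let $\varphi(u)=F(m_k+su)/s$. This function is convex, and $|\varphi(0)|$ and its Lipschitz constant are moderate.

Before truncation, a virtual step has
$$\mathbf E_k[Y\mid\xi]=\beta\operatorname{Prob}[v<\phi(\xi)\mid\xi]=\frac\beta L\min\{h(\xi),L\}.$$
By Proposition 1(a,b), both kinds of step therefore satisfy $\mathbf E_k[Y\mid\xi]=\varphi(\xi)$ outside an event of negligible probability. This event includes $|\xi|>L\sqrt d$. The difference of the two sides has a moderate fourth moment, so its second moment is negligible.

Take $g_k=g$ and $U_k=H/(2L)$ from Lemma 1. The bias bounds follow from (2) and the Cauchy–Schwarz inequality.

Apply Lemma 1 at the point $(z-m_k)/s$, whose norm is moderate, and multiply by $s$. Up to a negligible error,
$$F(z)-\mathbf E_kF(m_k+s\xi)\ge g_k^\top(z-m_k)+2|U_k(z-m_k)|-4sL\operatorname{tr}U_k.$$
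Also $2|U_km_k|\le\frac12\operatorname{tr}U_k$. For a real step, the left side differs negligibly from $\eta(f_t(x)-\mathbf E_kf_t(a_t))$. For a virtual step, it is at most $-\gamma$ by Proposition 1(c). ∎

Fix a phase and number its blocks from $0$. Let $\mu_j,A_j,Q_j$ be the values after $j$ blocks, and let $\nu_j$ minimize $Q_j$. Let $\theta_k,W_k$ be the running sums just before step $k$, and put
$$B_k=10L(I-4W_k)\succeq5LI.$$
With $z=z(x)$ in the coordinates of the block containing step $k$, define
$$\hat\ell_k(x)=\hat g_k^\top(z-m_k)+\frac{z^\top\hat U_kz}n-\hat U_k\bullet B_k+\gamma_k.$$
In a good block, define also
$$\ell_k(x)=g_k^\top(z-m_k)+\max_{|u|\le n}\frac{2u^\top U_kz-u^\top U_ku}n-U_k\bullet B_k+\gamma_k.$$
The maximum is convex in $z$ and is at most $2|U_kz|$. It equals $z^\top U_kz/n$ when $|z|\le n$. Thus $\ell_k$ is convex on $\mathbb R^d$ and is at most the left side of (6).

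Summing over the steps of the first $j$ blocks, set
$$\hat G_j(x)=\frac{|x|^2}n+\sum_k\hat\ell_k(x),\qquad G_j(x)=\frac{|x|^2}n+\sum_k\ell_k(x),\qquad \bar Q_j(x)=\frac{|x|^2}{2n}+\sum_k\frac{z^\top U_kz}{2n}.$$

Call a block *full* unless it is cut short by the end of the game. The next lemma is deterministic, and shows that every full block gains at least $\gamma$.

**Lemma 3.** *Suppose that the first $j\ge1$ blocks have regular states, and that $j'$ of them are full. Then $\hat G_j$ has Hessian $2A_j/n$ and minimizer $\bar x_j=(\mu_j+\nu_j)/2$, and*
$$\hat G_j(\bar x_j)\ge\tfrac12Q_j(\mu_j)+\tfrac12Q_j(\nu_j)+\gamma j'-2\Gamma.$$

*Proof.* Consider a block with final sums $\theta,W$. Since $m_k=-4n\theta_k$, expanding squares gives
$$-\sum_k\hat g_k^\top m_k=2n|\theta|^2-2n\sum_k|\hat g_k|^2,$$
$$-\sum_k\hat U_k\bullet B_k=-10L\operatorname{tr}W+20L\|W\|_F^2-20L\sum_k\|\hat U_k\|_F^2.$$
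Completing the square and using (3),
$$\frac{|z|^2}{2n}+\theta^\top z+\frac{z^\top Wz}{2n}=\frac{\|x-\mu^+\|_{A^+}^2}{2n}-\frac n2\theta^\top(I+W)^{-1}\theta.$$
The other half of $z^\top Wz/n$ is the increment of $Q$. By induction,
$$\hat G_j(x)=\frac{\|x-\mu_j\|_{A_j}^2}{2n}+Q_j(x)+c_j \tag{7}$$
for scalars $c_j$ with $c_0=0$.

By (5), we have $(I+W)^{-1}\preceq2I$ and $\operatorname{tr}W\le\log\det(I+W)+\|W\|_F^2$. So the increment of $c$ over the block is at least
$$\Bigl[n|\theta|^2+10L\|W\|_F^2+\sum_k\gamma_k\Bigr]-10L\log\det(I+W)-\sum_k\bigl(2n|\hat g_k|^2+20L\|\hat U_k\|_F^2\bigr).$$

The bracket is nonnegative. For a virtual block it is at least $\gamma$. For a full real block, the stopping rule makes it at least $1/(256n)\ge\gamma$.

Since $A_j\preceq2\Lambda I$, the determinant terms sum to $10L\log\det A_j\le20n/C_0\le\Gamma$. By (4), the last terms sum to at most $3ndL^2\sum_kb_k^2\le6n/C_0^2\le\Gamma$. Hence $c_j\ge\gamma j'-2\Gamma$.

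Finally, $Q_j(x)=Q_j(\nu_j)+\|x-\nu_j\|_{A_j}^2/(2n)$. The sum of the first two terms of (7) is therefore minimized at $\bar x_j$, with value $\frac12Q_j(\mu_j)+\frac12Q_j(\nu_j)$. ∎

The estimates are reliable on the *focus region*
$$\mathcal F_j=\bigcap_{i<j}\{x:\|x-\mu_i\|_{A_i}\le n\}.$$
We have $\mathcal F_0=\mathbb R^d$, and $\mathcal F_j\subseteq n\mathbb B$ for $j\ge1$. The following lemma is proved in Section 8.2.

**Lemma 4.** *Outside an event of negligible probability, all tests are accurate and all actions in good blocks are feasible. Moreover, in every phase and for every $j$ such that the first $j$ blocks are good,*
$$|\hat G_j-G_j|\le\Gamma\quad\text{and}\quad|Q_j-\bar Q_j|\le\Gamma\qquad\text{on }\mathcal F_j, \tag{8}$$
$$G_j(x)\le\eta\sum_t\bigl(f_t(x)-f_t(a_t)\bigr)+\Gamma/2\qquad\text{for all }x\in\mathcal K'. \tag{9}$$
*The sum runs over the rounds of these $j$ blocks.*

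For the rest of this subsection we assume the conclusions of Lemma 4. Put $\rho=n/100$, so that $\rho^2=n\Gamma$.

**Lemma 5.** *If the first $j$ blocks of a phase are good, then $\min Q_j\ge-\Gamma$, and $\mathcal S_j=\{x:Q_j(x)\le69\Gamma\}$ is contained in $\mathcal F_j$. For $j\ge1$, the set $\mathcal S_j$ contains*
$$\mathcal O_j=\{x:\|x-\bar x_j\|_{A_j}\le2\rho\}.$$

*Proof.* We use induction on $j$. The case $j=0$ is clear, so let $j\ge1$. For $i<j$ we have $Q_i(\mu_i)\le40\Gamma$, because block $i$ was started. Since $\min Q_i\ge-\Gamma$, this gives $\|\mu_i-\nu_i\|_{A_i}\le\sqrt{82}\,\rho$.

Let $x\in\mathcal S_j\cap\mathcal F_j$. The values $\bar Q_i(x)$ increase with $i$, so (8) gives $Q_i(x)\le Q_j(x)+2\Gamma\le71\Gamma$ for $i<j$. Hence $\|x-\nu_i\|_{A_i}\le12\rho$, and
$$\|x-\mu_i\|_{A_i}\le22\rho<n.$$
Thus $x$ lies in the interior of $\mathcal F_j$. It follows that $\mathcal S_j\cap\mathcal F_j$ is both open and closed in $\mathcal S_j$.

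This intersection contains $\mu_{j-1}$. Indeed, $Q_j(\mu_{j-1})=Q_{j-1}(\mu_{j-1})\le40\Gamma$, and $\mu_{j-1}\in\mathcal S_{j-1}\subseteq\mathcal F_{j-1}$. Since $\mathcal S_j$ is connected, $\mathcal S_j\subseteq\mathcal F_j$. In particular $\nu_j\in\mathcal F_j$, so $Q_j(\nu_j)\ge\bar Q_j(\nu_j)-\Gamma\ge-\Gamma$.

We now have $\|\mu_{j-1}-\nu_j\|_{A_j}\le\sqrt{82}\,\rho$. By (3) and (5), $\|\mu_j-\mu_{j-1}\|_{A_j}\le1$. Therefore $\|\mu_j-\nu_j\|_{A_j}\le10\rho$. Each $x\in\mathcal O_j$ then satisfies $\|x-\nu_j\|_{A_j}\le7\rho$, so $Q_j(x)\le40\Gamma+24.5\Gamma$. ∎

Convexity of $G_j$ now extends the estimate from the focus region to every comparator.

**Lemma 6.** *Every block is good. After $j\ge1$ blocks of a phase, of which $j'$ are full, every $x\in\mathcal K'$ satisfies*
$$\eta\sum_t\bigl(f_t(a_t)-f_t(x)\bigr)\le6\Gamma-\tfrac12Q_j(\mu_j)-\gamma j'-\frac{\|x-\bar x_j\|_{A_j}}{100}. \tag{10}$$

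*Proof.* The first block is good. Suppose that the first $j$ blocks are good. We prove (10), and then show that the next block, if there is one, is good.

By Lemma 5, inequality (8) holds on $\mathcal O_j$. So $G_j\ge\hat G_j(\bar x_j)-\Gamma$ there. On the boundary of $\mathcal O_j$ we have $\hat G_j=\hat G_j(\bar x_j)+4\Gamma$, and hence $G_j\ge G_j(\bar x_j)+2\Gamma$. By convexity, each $x\notin\mathcal O_j$ satisfies
$$G_j(x)\ge G_j(\bar x_j)+\frac\Gamma\rho\|x-\bar x_j\|_{A_j}.$$
Since $\Gamma/\rho=1/100$, the two cases together give
$$G_j(x)\ge\hat G_j(\bar x_j)-3\Gamma+\frac{\|x-\bar x_j\|_{A_j}}{100}\qquad(x\in\mathbb R^d).$$
Combining this with (9), Lemma 3 and $Q_j(\nu_j)\ge-\Gamma$ proves (10).

Suppose that the phase continues. Then $\mu_j\in\mathcal S_j\subseteq n\mathbb B$. The inclusion $\mathcal O_j\subseteq n\mathbb B$ gives $A_j\succeq I/2500$.

The left side of (10) is at least $-2T$, and $Q_j(\mu_j)\ge-\Gamma$. So $\|x-\bar x_j\|_{A_j}\le100(2T+n)$ on $\mathcal K'$. Apply this to $x=\pm ru/2$ for a unit vector $u$. We obtain $r\|u\|_{A_j}\le200(2T+n)$, and hence $A_j\preceq\Lambda I$. The new state is regular. ∎

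*Proof of Theorem 1.* By (10), the regret of phase $p$ against any $x\in\mathcal K'$ is at most $7\cdot2^p\Gamma/\eta_0$.

If the phase ends in line 5, then $Q_j(\mu_j)>40\Gamma$ or $\gamma j'=\gamma M\ge n$. In either case its regret is at most $-14\cdot2^p\Gamma/\eta_0$. The regret of a phase is at least $-2T$, so this is impossible for $p=\lceil\log_2T\rceil$.

The game therefore ends during some phase $p^*$, and
$$R_T\le2+\frac\Gamma{\eta_0}\Bigl(7\cdot2^{p^*}-14\sum_{p<p^*}2^p\Bigr)\le2+\frac{7\Gamma}{\eta_0}=O\bigl(d^{3/2}\lambda^{5/2}\sqrt T\bigr).$$
All blocks are good, so all actions are feasible.

On every run there are $O(\lambda)$ phases, at most $M=O(d^3\lambda^5)$ blocks per phase, and $O(\lambda^2)$ queries per block. A step costs $O(d^2)$ operations. A block costs a further $\tilde O(d^3)$, using a Cholesky factor in place of $A^{1/2}$, which only rotates the local coordinates. ∎

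### 5.3 Proofs of the Corollaries

*Proof of Corollary 1.* Run Algorithm 1, and answer each query by playing the queried point. Discard the loss feedback from those rounds.

The losses in the remaining rounds form an adaptive sequence. For the analysis, pad it with zero losses to length $T$, and apply Theorem 1. With $q=O(d^3\lambda^8)$, the query rounds add at most $q$ infeasible actions and at most $2\min\{q,T\}\le2\sqrt{qT}$ regret. ∎

*Proof of Corollary 2.* The ellipsoid method answers a membership query with $\mathrm{poly}(d,\log(1/(r\epsilon)))$ linear optimization calls. The answer is correct unless the point is within $\epsilon$ of $\partial\mathcal K$ [Grötschel et al., 1988, Chapter 4]. Take $\epsilon=e^{-L^2}$.

Consider the run with exact answers. Every queried point has the form $x(\xi/v)/(\tau(1-1/T))$, with $\tau$ in the grid and $1\le v\le1+L$. For a regular state and fixed $\tau,v$, this point is Gaussian with covariance at least $\Lambda^{-C}I$.

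The Gaussian surface area of a convex set is at most $4d^{1/4}$ [Ball, 1993]. Integrating over parallel bodies, the point lies within $\epsilon$ of $\partial\mathcal K$ with probability at most $\Lambda^C\epsilon$. A union bound over the grid and all draws shows that the two runs coincide, except with negligible probability. ∎

### 5.4 Proof of Theorem 2

Let $m=\lfloor d/4\rfloor$, and write points as $(u,v)\in\mathbb R^{2m}\times\mathbb R^{d-2m}$. Let $Z$ be a $(d-2m)\times2m$ matrix with independent $\mathcal N(0,d^{-2})$ entries, and put
$$\mathcal K_Z=\{(u,v):|u|\le1/2,\ |v-Zu|\le2r\}.$$
With probability at least $3/4$ we have $\|Z\|_F\le1$, and then $\mathcal K_Z$ satisfies (1).

The adversary uses $m$ stages of $\lfloor T/m\rfloor$ rounds, followed by zero losses. In stage $i$ the loss is
$$f(u,v)=\Bigl(\frac1{2\sqrt m}-c_i^\top u\Bigr)_+.$$
Let $(u_i,v_i)$ be the first action of the stage that maximizes $c_i^\top u$. The unit vector $c_i$ is chosen, by a fixed rule, orthogonal to all $c_l$ and $u_l$ with $l<i$.

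Put $u^*=\sum_ic_i/(2\sqrt m)$. The feasible point $(u^*,Zu^*)$ has zero loss throughout. We also have $T/d^{3/2}<\lfloor T/m\rfloor/(4\sqrt m)$. So $R_T\le T/d^{3/2}$ forces $c_i^\top u_i\ge1/(4\sqrt m)$ in every stage, and therefore
$$\operatorname{dist}\bigl(u_i,\operatorname{span}\{u_l:l<i\}\bigr)\ge\frac1{2\sqrt d}\qquad(i\le m). \tag{11}$$

Fix the algorithm's random seed and a string of $q$ answers. Simulate the game with these answers, taking the feedback from the loss formula, clipped to $[-1,1]$. This simulation does not involve $Z$. Any true run with only feasible actions coincides with one of the $2^q$ simulations.

Consider a simulation satisfying (11). Given $Zu_l$ for $l<i$, the coordinates of $Zu_i$ are independent Gaussians with standard deviation at least $1/(2d^{3/2})$. Each is within $2r$ of the corresponding coordinate of $v_i$ with probability at most $4rd^{3/2}\le\sqrt r$.

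Since $m(d-2m)\ge d^2/16$, all the points $(u_i,v_i)$ are feasible with probability at most $r^{d^2/32}$. Averaging over the seed gives $2^qr^{d^2/32}\ge\frac34\cdot\frac12$, which proves the claim. ∎

## 6 Discussion

Theorems 1 and 2 leave a gap of a factor $d$, apart from logarithms. The gap comes from the virtual steps. A full real block gains at least $1/(256n)$, whereas a virtual step gains only $\gamma=\tilde\Theta(d^{-2})$. Closing the gap by this approach would require a gain of order $1/d$ per query after a failed test.

Feasibility in Theorem 1 holds with high probability, not with certainty. The actions need not lie in the convex hull of the points that the oracle has accepted. Their feasibility follows from Gaussian concentration, which lets a test with $O(\lambda^2)$ queries cover a whole block of rounds.

We do not improve the regret for a known region, and our logarithmic factor is larger than that of He and Zhang [2026]. Algorithm 1 also makes no attempt to exploit strong convexity or smoothness.

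## 7 Conclusion

Given an inner and an outer ball, adversarial BCO with bounded losses admits $\tilde O(d^{3/2}\sqrt T)$ regret, with high probability, from $\tilde O(d^3)$ membership queries in total. The same rate therefore holds when the region is revealed only through the feasibility of the player's own actions. Whether $\tilde O(d^2)$ queries suffice for this rate remains open.

## 8 Appendix

### 8.1 Proof of Lemma 1

Convolving with a narrow Gaussian preserves convexity and the Lipschitz bound. By passing to the limit, we may assume that $\varphi$ is smooth with bounded Hessian. Gaussian integration by parts gives $g=\mathbf E\nabla\varphi(\xi)$ and $H=\mathbf E\nabla^2\varphi(\xi)\succeq0$.

Let
$$D=\varphi(z)-\varphi(\xi)-\nabla\varphi(\xi)^\top(z-\xi).$$
Then $0\le D\le2G(|z|+|\xi|)$, and
$$\mathbf ED=\varphi(z)-\mathbf E\varphi(\xi)-g^\top z+\operatorname{tr}H. \tag{12}$$

Choose a unit vector $u$ with $u^\top Hz=|Hz|$, and put $\zeta=u^\top\xi$. Integration by parts gives
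$$\mathbf E[\zeta\varphi]=u^\top g,\qquad \mathbf E[\zeta\nabla\varphi]=Hu,\qquad \mathbf E[\zeta\,\xi^\top\nabla\varphi]=u^\top g+\mathbf E[\zeta\Delta\varphi].$$
Hence $|Hz|=\mathbf E[\zeta(\Delta\varphi-D)]$. Put $\psi=(|\zeta|-L)_+$. Since $\Delta\varphi$ and $D$ are nonnegative,
$$|Hz|\le L(\operatorname{tr}H+\mathbf ED)+\mathbf E[\psi D]+\mathbf E[\psi\Delta\varphi]. \tag{13}$$

A further integration by parts gives
$$\mathbf E[\psi\Delta\varphi]=\mathbf E[(\psi\xi-\nabla\psi)^\top\nabla\varphi]\le G\,\mathbf E[\psi|\xi|]+G\operatorname{Prob}[|\zeta|>L].$$
We have $\mathbf E\psi^2\le4e^{-L^2/2}$. By the Cauchy–Schwarz inequality, the last two terms of (13) total at most $8G(|z|+\sqrt d)e^{-L^2/4}$. Divide (13) by $L\ge1$ and substitute (12). ∎

### 8.2 Proof of Lemma 4

The numbers of tests and steps are moderate. The statements about accuracy and feasibility follow from Section 4.2 by a union bound.

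**Proof of (8).** Fix a phase and a point $x\in n\mathbb B$. Put $X_k=\hat\ell_k(x)-\mathbf E_k\hat\ell_k(x)$ if step $k$ belongs to a good block of this phase in which $|z(x)|\le2n$. Otherwise put $X_k=0$. The condition is determined before the step, so the $X_k$ are martingale differences.

When the condition holds, $\hat\ell_k(x)-\gamma_k=Y_kP_k(\xi)$, where
$$P_k(\xi)=\xi^\top(z-m_k)+\frac1{2L}(\xi\xi^\top-I)\bullet\Bigl(\frac{zz^\top}n-B_k\Bigr).$$
Since $\|B_k\|_F\le15L\sqrt d$, we have $(\mathbf E_kP_k^2)^{1/2}\le Cn$.

A Gaussian polynomial of degree two has subexponential norm at most $C$ times its $L^2$ norm. Together with $|Y_k|\le b_k$, this gives
$$\mathbf E_ke^{aX_k}\le e^{Ca^2n^2b_k^2}\qquad\text{for }|a|\le\frac1{Cnb_k}.$$
The values $a=\pm1/L$ are admissible because $b_k\le\beta$. The maximal inequality for nonnegative supermartingales and (4) yield
$$\operatorname{Prob}\Bigl[\sup_l\Bigl|\sum_{k\le l}X_k\Bigr|>\frac\Gamma2\Bigr]\le2\exp\Bigl(-\frac{dL^2}{2\cdot10^4}+\frac{CdL^2}{C_0^2}\Bigr)\le2e^{-dL^2/10^5}.$$

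In good blocks, the functions $\hat\ell_k$ and $\mathbf E_k\hat\ell_k$ have moderate Lipschitz constants on $n\mathbb B$. Choose a net of $n\mathbb B$ with mesh $\Lambda^{-C}$, fine enough that passing to the nearest net point changes each partial sum of $\hat\ell_k-\mathbf E_k\hat\ell_k$, and each local coordinate vector $z$, by at most $1$. The net has at most $\exp(CdL^2/C_0)$ points. A union bound over the net and the phases leaves a negligible failure probability.

If $j\ge1$ and $x\in\mathcal F_j$, its nearest net point has $|z|\le2n$ in each of the first $j$ blocks. Therefore
$$\Bigl|\sum_k\bigl(\hat\ell_k(x)-\mathbf E_k\hat\ell_k(x)\bigr)\Bigr|\le\frac\Gamma2+1.$$
On $\mathcal F_j$, Lemma 2 shows that $\sum_k|\mathbf E_k\hat\ell_k-\ell_k|$ is negligible. This proves the first inequality of (8). The second follows by the same argument, with $P_k(\xi)=((\xi^\top z)^2-|z|^2)/(4Ln)$.

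**Proof of (9).** Apply the maximal Azuma inequality. Outside an event of negligible probability, all partial sums of $f_t(a_t)-\mathbf E_kf_t(a_t)$ within a phase are at most $L\sqrt T$ in absolute value. Also $\eta L\sqrt T\le1$.

Recall that $\ell_k$ is at most the left side of (6), and that $|x|^2/n\le1$ on $\mathcal K'$. Summing (6) gives
$$G_j(x)\le\eta\sum_t\bigl(f_t(x)-f_t(a_t)\bigr)+3\qquad(x\in\mathcal K').$$
Since $3\le\Gamma/2$, this proves (9). ∎
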